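# Scaling Exponents for Floating-Point Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Width-scaling theory treats weights as real numbers. We develop it for $n\times n$ hidden matrices that have Gaussian initialization, are stored with a $p$-bit significand and unbounded exponent range, and are rounded to nearest after every step without a master copy. The optimizer has entrywise bounded steps, as Adam does. The exact-arithmetic theory stops applying at width $n\asymp4^p$.

Consider a multilayer perceptron with fixed batch size and with muP embedding and readout layers kept exact. At fixed $p$, the largest stable hidden learning rate in the standard or muP convention is $n^{-3/4}$ instead of $n^{-1}$, and the first update has alignment exponent $7/8$. For a fixed number of steps and generic schedules, we identify the infinite-width limits in every precision regime. At fixed precision they depend on the leading binary digits of the step size.

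We also prove a bound valid for every architecture, dataset and training horizon. At or below the stable learning rate, the change in a hidden matrix never has more than $O(4^p)$ singular values above a fixed threshold. At the muP learning rate, it vanishes in operator norm, uniformly in time, once $n\gg16^p$. In contrast, stochastic rounding recovers the fixed-horizon muP limit with a two-bit significand.

## 1. Introduction

A width-scaling parameterization says how the initialization, the multiplier and the learning rate of each layer should change as a network grows. Its purpose is to make a large training run predictable from small ones. A wrong exponent can go unnoticed at small width and dominate at large width.

Everett et al. (2024) examined the assumptions behind the standard exponents. They allowed the alignment between updates and activations to take intermediate values. They pointed out that equivalences between parameterizations require infinite precision, and showed that Adam's epsilon breaks them in practice. They also noted that the theory does not reach training horizons that grow with width.

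These three issues meet in the storage of the weights. In every full-alignment Adam prescription in that paper, including maximal update parameterization (muP), a hidden weight is about $\sqrt n$ times larger than its update. Rescaling can cure underflow, but it cannot change this ratio. For any fixed significand, most updates therefore round to zero at large width.

The surviving updates act on weights close to zero. If the step is $\epsilon$ times the typical weight, a fraction of order $2^p\epsilon$ of the weights can move, so the average update is *quadratic* in $\epsilon$. Maximal updates then require $2^p\epsilon^2\asymp n^{-1/2}$ in place of $\epsilon\asymp n^{-1/2}$.

In this paper we turn that count into theorems. We determine the stable learning rate and the alignment exponent at every precision (Table 1), construct the limits, and show which equivalences survive. We then remove the restriction on the horizon. Raising the learning rate to its new stable value restores order-one updates, but the number of directions a layer can ever learn stays $O(4^p)$, however wide it is.

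| Significand bits | LR: standard, muP | LR: NTK, mean-field | Fraction moved in one step | Alignment $\alpha$ | Directions, any horizon |
|---|---|---|---|---|---|
| $4^p\gg n$ | $n^{-1}$ | $n^{-1/2}$ | $\Theta(1)$ | $1$ | at most $n$ |
| $p=\kappa\log_2n$, $\kappa<\frac12$ | $n^{-3/4-\kappa/2}$ | $n^{-1/4-\kappa/2}$ | $n^{\kappa/2-1/4}$ | $\frac78+\frac\kappa4$ | $O(n^{2\kappa})$ |
| $p$ fixed | $n^{-3/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $\frac78$ | $O(4^p)$ |

**Table 1.** Hidden layers under round-to-nearest at the maximum stable learning rate (LR). The last column is from Corollary 5. The others are from Theorem 1, for the model of Section 3.1.

## 2. Background

### 2.1. Parameterizations and Optimizers

In the notation of Yang and Hu (2021), a layer has multiplier $n^{-a}$, initial standard deviation $n^{-b}$ and learning rate $n^{-c}$. Hidden layers satisfy $a+b=1/2$. Standard parameterization and muP take $b=1/2$, while the NTK and mean-field parameterizations take $b=0$. Over the reals, Adam with a suitably scaled epsilon depends only on $a+b$ and $a+c$.

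We study optimizers whose step in each entry is at most a constant times the learning rate. Examples are Adam with $\beta_1^2<\beta_2$, Adam-atan2, sign-based methods and SGD with entrywise clipping.

### 2.2. Stability and Alignment

Write $\|\cdot\|$ for the RMS norm, $\Delta W$ for the change of a layer from initialization, and $z$ for its input at initialization. We call a hidden learning rate *stable* if $\|\Delta Wz\|=O(1)$, and *maximal* if $\|\Delta Wz\|=\Theta(1)$. The alignment exponent $\alpha$ is defined by $\|\Delta Wz\|\asymp n^\alpha\|\Delta W\|\|z\|$. For Adam, Everett et al. obtain $a+c=1$ from full alignment and $a+c=1/2$ from no alignment.

### 2.3. Floating-Point Weights

For an integer $p\ge2$, let

$$\mathbb F_p=\{0\}\cup\{\pm m2^k:\ m,k\in\mathbb Z,\ 2^{p-1}\le m<2^p\}.$$

FP8 E4M3, bfloat16 and float32 have $p=4$, $8$ and $24$. The exponent $k$ is unrestricted, so none of our effects come from underflow.

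Let $\mathrm{fl}$ round to the nearest element of $\mathbb F_p$, with ties to even. This map is odd and nondecreasing, commutes with doubling, and satisfies $|\mathrm{fl}(x)-x|\le2^{-p}|x|$. *Stochastic rounding* instead chooses between the two neighbors of $x$ at random, with mean $x$.

## 3. Theoretical Contributions

We first treat a fixed number of steps, then arbitrary horizons, and finally stochastic rounding. All proofs are in Appendix A. "With high probability" means with probability tending to one as $n\to\infty$.

### 3.1. Model and Notation

A hidden matrix is $W=\mu\theta$, where $\theta\in\mathbb F_p^{n\times n}$ is the stored parameter. For independent standard Gaussians $\xi_{ij}$, set

$$\theta^0_{ij}=\mathrm{fl}(\sigma\xi_{ij}),\qquad \mu=\big(n\,\mathbb E(\theta^0_{11})^2\big)^{-1/2}.$$

Then $W^0$ has entries of variance $1/n$, and $\frac45\le\mu\sigma\sqrt n\le\frac43$. The step size is $s$. The quantities $p,\sigma,s$ may depend arbitrarily on $n$. Power laws correspond to $\mu\asymp n^{-a}$, $\sigma\asymp n^{-b}$ and $s\asymp n^{-c}$.

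The network has fixed depth $L\ge2$ and fixed input and output dimensions:

$$z_0=x,\qquad h_l=W_lz_{l-1},\quad z_l=\phi(h_l)\quad(1\le l\le L),\qquad f=\tfrac1nW_{L+1}z_L .$$

The activation $\phi$ is $C^1$ with bounded derivative. The matrices $W_2,\dots,W_L$ are independent hidden matrices. The embedding $W_1$ and readout $W_{L+1}$ start with independent standard Gaussian entries and are stored exactly.

Step $t<T$ uses a fixed finite batch $B_t$ and a loss $\mathcal L_t$ that is $C^1$ in the outputs. Put $\delta_l=n\nabla_{h_l}\mathcal L_t$ and $\delta_{L+1}=\nabla_f\mathcal L_t$. The normalized gradients and updates are

$$G^t_l=n\nabla_{W_l}\mathcal L_t=\sum_{x\in B_t}\delta^t_l(x)z^t_{l-1}(x)^\top,\qquad U_l^t=\eta_t\,Q_{l,t}(G_l^0,\dots,G_l^t).$$

Here $\eta_t>0$ is a fixed schedule, and each $Q_{l,t}$ is a fixed bounded continuous function applied entrywise. Adam with per-layer epsilon has this form. Training proceeds by

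$$W_l^{t+1}=W_l^t+U_l^t\quad(l=1,L+1),\qquad \theta_l^{t+1}=\mathrm{fl}(\theta_l^t+sU_l^t)\quad(2\le l\le L).$$

Without rounding, the choice $n\mu s=1$ is muP.

Three derived quantities govern the results:

$$\rho=\frac{2^ps}{\sigma},\qquad \Gamma=n\mu s\,\bar\rho\quad\text{with }\bar\rho=\min(1,\rho),\qquad \lambda=\frac{s}{2^{\lfloor\log_2s\rfloor}} .$$

We call them the *resolution*, the *gain* and the *phase*. The bounds on $\mu$ give

$$\tfrac45\,2^{-p}\sqrt n\,\rho\bar\rho\ \le\ \Gamma\ \le\ \tfrac43\,2^{-p}\sqrt n\,\rho\bar\rho.\tag{1}$$

### 3.2. Maximum Stable Learning Rate Exponents

Call a hidden layer $l$ *nondegenerate* if $gQ_{l,0}(g)<0$ for all $g\ne0$ and the limit of $\|G_l^0\|$ is positive. That limit always exists, by Lemma A.3.

**Theorem 1 (Update size).** Let $T$ be fixed, let layer $l$ be nondegenerate, and suppose $n\bar\rho/\log n\to\infty$. Let $z$ be the matrix of its initial inputs on the batch $B_0$. With high probability, the first step changes a fraction $\Theta(\bar\rho)$ of its weights, and

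$$\|\Delta W_l^1\|\asymp\mu s\sqrt{\bar\rho},\qquad \|\Delta W^1_lz\|\asymp\Gamma,\qquad \max_{t\le T}\|\Delta W_l^t\|_{\rm op}\asymp\Gamma .$$

The maximum stable step size is therefore

$$s/\sigma\asymp\max\big(n^{-1/2},\ 2^{-p/2}n^{-1/4}\big).$$

At fixed $p$ this says $a+c=3/4$. The full-alignment rate gives vanishing updates, and the no-alignment rate gives diverging ones.

The alignment ratio is $\Theta(n\sqrt{\bar\rho})$. For fixed $p$ and $0\le c-b<1$, this gives

$$\alpha=1-\tfrac12(c-b).$$

Every exponent in $(\frac12,1]$ thus occurs, already at batch size one. The value is $3/4$ at the muP learning rate and $7/8$ at the maximal one.

### 3.3. The Infinite-Width Limit

At infinite width, vectors become elements of a space $L^2(\Omega)$ and coordinate averages become expectations. The initial hidden matrices become bounded operators $\mathsf W_l^0$, and transposes become adjoints (Lemma A.3). These objects are the same as for unrounded Gaussian weights. A hidden gradient becomes the kernel

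$$\mathsf G_l^t(\omega,\omega')=\sum_{x\in B_t}\delta_l^t(x)(\omega)\,z^t_{l-1}(x)(\omega'),$$

and $\mathsf U_l^t=\eta_tQ_{l,t}(\mathsf G_l^0,\dots,\mathsf G_l^t)$.

Given a gain $\Gamma$ and a function $\Psi$, define the *$\Psi$-network* by the equations of Section 3.1 on $L^2(\Omega)$, with the hidden update replaced by

$$\mathsf W_l^t=\mathsf W_l^0+\Gamma\,\Psi(\mathsf U_l^0,\dots,\mathsf U_l^{t-1}).\tag{2}$$

The last term is a kernel, acting as an integral operator.

To specify $\Psi$, let $F(\theta,v)$ be the total displacement of one stored weight that starts at $\theta$ and receives the proposed steps $v=(v_0,\dots,v_{t-1})$, with rounding after each. Let $\mathrm{rd}$ round to the nearest integer. There are three regimes.

- If $p$ is fixed,
$$\Psi(u)=\frac{2^{-p}}{\lambda^2\sqrt{2\pi}}\int_{\mathbb R}F(\mathrm{fl}(w),\lambda u)\,dw.\tag{3}$$

- If $p\to\infty$ and the limiting resolution $\rho$ is finite,
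$$\Psi(u)=\frac1\lambda\sum_{r<t}\sum_{k\in\mathbb Z}m_k\,2^k\,\mathrm{rd}(2^{-k}\lambda u_r).\tag{4}$$
Here $m_k=\mathbb P(2^{k-1}\le\lambda|\xi|/\rho<2^k)/\bar\rho$ for $\rho>0$, with $\xi$ standard Gaussian, and $m_k=2^k/(\lambda\sqrt{2\pi})$ for $\rho=0$.

- If the resolution tends to infinity,
$$\Psi(u)=\sum_{r<t}u_r.\tag{5}$$

The functions (3) and (4) have jumps. Call a schedule *regular* if, in the $\Psi$-network, every hidden update $\lambda\mathsf U_l^t$ almost surely avoids the nonzero dyadic rationals. Given $\eta_0,\dots,\eta_{t-1}$, the law of $\mathsf U_l^t/\eta_t$ is fixed and has countably many atoms. Regularity therefore excludes only countably many values of each successive $\eta_t$.

**Theorem 2 (Limit).** Let $T$ be fixed. Consider a sequence of widths along which $p$ is constant or tends to infinity, and the gain, phase and resolution converge to $\Gamma\in(0,\infty)$, $\lambda\in[1,2]$ and $\rho\in[0,\infty]$. If $\rho<\infty$, assume that the schedule is regular.

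Then, on any finite set of inputs and for all $t\le T$, the outputs converge in probability to those of the $\Psi$-network. The joint empirical law of the activation coordinates also converges in probability, in Wasserstein-2 distance.

#### Prior Work as a Special Case

At the muP learning rate, $\rho\asymp2^p/\sqrt n$ and $\Gamma=\bar\rho$. If $4^p\gg n$, formula (5) gives the limit of Yang and Littwin (2023). If $4^p\ll n$, the hidden updates vanish by Theorem 1. Formula (4) describes the transition. Thus muP needs half a significand bit for each doubling of width.

### 3.4. Equivalence Classes

Multiplying $\sigma$ and $s$ by a common power of two changes nothing. Other common factors change the phase, and the effect can be large. In (4) with $\rho=0$, the one-step rule is proportional to $\sum_k4^k\mathrm{rd}(2^{-k}\lambda u)$. This sum jumps from $2$ to $6$ as $\lambda u$ crosses $1$.

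**Proposition 3 (Transfer and its failure).** Let $p$ and $T$ be fixed.

1. Take $s=1$ and choose $\sigma$ so that $\Gamma=1$. This has exponents $(a,b,c)=(\frac34,-\frac14,0)$, and Theorem 2 applies along all widths. Suppose one member of a finite set of regular schedules uniquely minimizes the limiting value of a continuous validation loss on finitely many inputs. Then it is the best member at width $n$ with high probability.

2. Take $s=n^{-c}$ with $c\ne0$, and let the gain converge to a positive number. Let layer $l$ be nondegenerate, with Adam's first step $Q_{l,0}(g)=-g/(|g|+\varepsilon)$. For all sufficiently small $\varepsilon>0$, its first-order contribution to the change in loss, $\langle\nabla_{W_l}\mathcal L_0,\Delta W_l^1\rangle_F$, does not converge in probability.

All four named parameterizations have $c\in\{\frac14,\frac34\}$ at the maximal rate, and so have $c\neq0$. They do have constant phase and gain along the widths $n=16^k$.

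### 3.5. Arbitrary Training Horizons

The next result concerns a single hidden matrix, initialized as in Section 3.1, inside any network. The proposed steps may depend on anything, including the matrix itself. Write $\mathrm{sv}_j$ for the $j$th largest singular value.

**Theorem 4 (What rounded training can reach).** There is a random variable $E_n\ge0$, depending only on $\theta^0$, with

$$\mathbb E E_n\le C\rho\sqrt{\rho+(\log n)/n},\tag{6}$$

such that the following holds. For every trajectory $\theta^{t+1}=\mathrm{fl}(\theta^t+v^t)$ with $|v^t_{ij}|\le s+2^{-p-2}|\theta^t_{ij}|$,

$$\mathrm{sv}_j(\Delta W^t)\le60\,\rho^2\sqrt{n/j}+E_n\qquad\text{for all }t\ge0\text{ and }1\le j\le n.\tag{7}$$

Conversely, let $\rho\le1$ and let $j\le n$ be a power of two. There is a fixed proposal with $|v_{ik}|\le s$ which, repeated $2^p$ times, gives

$$\mathrm{sv}_j(\Delta W)\ge C^{-1}\rho^2\sqrt{n/j}-E'_n,$$

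where $E_n'$ also satisfies (6). The constant $C$ is universal.

Here $s$ is the peak learning rate times the optimizer's entrywise bound. The term $2^{-p-2}|\theta_{ij}|$ allows small weight decay.

**Corollary 5.** The following hold for any number of steps, including the compute-optimal horizon $T\asymp n^2$.

1. *Ceiling on learned directions.* In Theorem 4, suppose $4^p=o(n)$ and $\Gamma\le\Gamma_0$, and fix $\tau>0$. With high probability, no $\Delta W^t$ has more than $(150\,\Gamma_0/\tau)^2\,4^p$ singular values above $\tau$.

2. *Freezing under muP.* In Theorem 4, suppose $s/\sigma=O(n^{-1/2})$ and $16^p=o(n)$. Then $\sup_t\|\Delta W^t\|_{\rm op}\to0$ in probability.

3. *The exponent is independent of the horizon.* In the model of Section 3.1, let $p$ be fixed, let layer $l$ be nondegenerate, and let the entries of $U_l^t$ be bounded uniformly in $t$ and $n$. For $\frac12<a+c<\frac32$, with high probability,
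$$\sup_t\|\Delta W_l^t\|_{\rm op}\asymp n^{3/2-2(a+c)}.$$

When $4^p$ is at least of order $n$, the bound $O(4^p)$ on the number of directions is trivial. Exact arithmetic has no such ceiling, because steps of any fixed size can add up to any matrix.

### 3.6. Stochastic Rounding

**Theorem 6.** Let a hidden matrix receive $T$ proposed steps with $|v^t_{ij}|\le s$, each chosen from the past, and let each entry be rounded stochastically with fresh randomness. The horizon $T$ may depend on $n$, subject to $\Lambda:=Ts/\sigma\le1$. For every $p\ge2$ and every fixed $\kappa>0$, with high probability,

$$\max_{t\le T}\Big\|\Delta W^t-\mu\sum_{r<t}v^r\Big\|_{\rm op}\le n^\kappa\big(\sqrt\Lambda+n^{-1/2}\big).\tag{8}$$

At the muP learning rate $n\mu s=1$, this has two consequences.

1. For fixed $T$ and every schedule, the network of Section 3.1 with stochastic rounding converges to the exact muP limit (5).
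2. For every $\beta\in(0,1)$, some proposals bounded by $s$ produce, with high probability, $\Omega(n^\beta)$ singular values of $\Delta W$ above $1/3$.

The ceiling in Corollary 5 is therefore caused by the rounding rule. The set of representable matrices does not impose it.

## 4. Related Work

The exact-arithmetic theory is due to Yang and Hu (2021) for SGD and to Yang and Littwin (2023) for entrywise adaptive optimizers. We use the latter's operator description of the limit, together with the universality theorem of Golikov and Yang (2022). Everett et al. (2024) and Blake et al. (2024) address numerical problems that arise from the scale of tensors. Our effect arises from the ratio of a weight to its update.

It is well known that nearest rounding discards small updates and that stochastic rounding helps (Gupta et al., 2015; Li et al., 2017; Zamirai et al., 2020). Shang (2026) predicts the fraction of unchanged weights in language model training, and Gao and Gao (2026) study discarded updates in reinforcement learning. Wang and Mahoney (2026) derive scaling laws for SGD with stochastic rounding.

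Closest to our work, Chen et al. (2026) find that bfloat16 updates change learning rate scaling across block counts, and relate this to the share of first-order loss reduction that survives rounding. The idea that lost updates alter a scaling rule is thus already present in that work. Our contributions are the width exponents, the limits and the bound for all horizons.

Alignment has been reexamined by Haas et al. (2025), Kosson et al. (2025) and Shigida et al. (2026). The last of these obtain good transfer halfway between full and no alignment. That gives the same learning rate exponent as ours, but we do not claim that rounding explains their experiments.

Our proofs use the idea of the expander mixing lemma (Alon and Chung, 1988) and the Rademacher analysis of nuclear-norm balls (Srebro and Shraibman, 2005).

## 5. Limitations

Only hidden weights are rounded in our model. A float32 master copy moves the threshold $4^p$ far beyond practical widths. For scale, at $n=16{,}384$, $\sigma=n^{-1/2}$ and $s=10^{-4}$, the resolution $\rho$ is about $3$ for $p=8$ and $0.2$ for $p=4$. At $s=10^{-6}$ it is about $0.03$ for $p=8$. Our constants are not optimized, and we report no experiments.

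Theorem 1 assumes a fixed batch and a first-step learning rate that is a fixed fraction of the peak. Growing batches or warmups may permit larger peak rates. In that case (7) still applies, but with a larger $\rho$. Theorem 2 needs a fixed horizon and, at finite resolution, a regular schedule. Theorem 4 constrains the weights, and its consequence for the loss depends on the task. Unclipped SGD and error-feedback methods are not covered.

## 6. Conclusions and Future Work

For weights rounded to nearest, precision is a scaling dimension tied to width by $n\asymp4^p$. Well below this width, the exact theory applies. Well above it, the stable learning rate, the alignment and the limiting optimizer all change, and training at that learning rate cannot learn more than $O(4^p)$ directions per layer at any horizon.

Natural next questions concern block-scaled formats, batches that grow with width, and stochastic rounding at horizons beyond the range of Theorem 6.

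## Appendix A. Theoretical Details

Constants $C$ do not depend on $n$. We often use the fact that $|M_{ij}|\le N_{ij}$ for all $i,j$ implies $\|M\|_{\rm op}\le\|N\|_{\rm op}$.

### A.1. Rounding One Weight

**Lemma A.1.** For $\theta\in\mathbb F_p$ and $v\in\mathbb R$, let $D=\mathrm{fl}(\theta+v)-\theta$.

1. $Dv\ge0$ and $|D|\le2|v|$.
2. If $|v|<2^{-p-1}|\theta|$, then $D=0$.
3. If $|\theta|\le2^{p-2}|v|$, then $|D|\ge|v|/2$.

*Proof.* Monotonicity gives the sign. Since $\theta$ is a candidate for the nearest point, $|D-v|\le|v|$. Both gaps next to $\theta\neq0$ have length at least $2^{-p}|\theta|$, which gives part 2. In part 3, $|D-v|\le2^{-p}(|\theta|+|v|)\le|v|/2$. ∎

The displacement $F(\theta,v)$ is nondecreasing in each $v_r$, because $\mathrm{fl}$ is nondecreasing. By the lemma,

$$|F(\theta,v)|\le2\sum_r|v_r|\cdot\mathbf 1\big\{|\theta|\le2^{p+1}\max_r|v_r|\big\}.\tag{9}$$

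Also $\frac34\sigma|\xi_{ij}|\le|\theta_{ij}^0|\le\frac54\sigma|\xi_{ij}|$. Hence, for every fixed $K>0$,

$$\mathbb P\big(|\theta^0_{ij}|\le K2^ps\big)\asymp\bar\rho.\tag{10}$$

### A.2. Sparse Random Matrices

**Lemma A.2.** Let $A$ be an $n\times n$ matrix of independent Bernoulli$(q)$ entries.

1. If the pairs $(X_{ij},A_{ij})$ are independent and $|X_{ij}|\le A_{ij}$, then $\mathbb E\|X-\mathbb EX\|_{\rm op}\le C\sqrt{nq+\log n}$.
2. There is $\Xi=\Xi(A)\ge0$ with $\mathbb E\Xi\le C\sqrt{nq+\log n}$ such that every matrix $M$ with $|M|\le A$ entrywise satisfies $\mathrm{sv}_j(M)\le qn/\sqrt j+\Xi$ for all $j$.

*Proof.* Let $R$ be an independent matrix of random signs. Seginer (2000) proves that, for a matrix with i.i.d. centered entries, the expected operator norm is at most a universal constant times the expected largest Euclidean norm of a row or column.

Each row or column sum $N$ of $A$ has $\mathbb Ee^N\le e^{2nq}$. By Jensen's inequality, the largest has expectation at most $2nq+\log(2n)$. Thus

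$$\mathbb E\|R\odot A\|_{\rm op}\le C\sqrt{nq+\log n}.$$

For part 1, symmetrization gives $\mathbb E\|X-\mathbb EX\|_{\rm op}\le2\mathbb E\|R\odot X\|_{\rm op}$. Shrinking the coefficients of a sum with random signs cannot increase its expected norm (Ledoux and Talagrand, 1991, Theorem 4.4). So this is at most $2\mathbb E\|R\odot A\|_{\rm op}$.

For part 2, write $\|\cdot\|_*$ for the nuclear norm and define

$$\Xi=\sup_{\|Y\|_*\le1}\sum_{i,k}(A_{ik}-q)|Y_{ik}|.$$

Symmetrize, then remove the 1-Lipschitz map $|\cdot|$ by the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12):

$$\mathbb E\Xi\le2\,\mathbb E\sup_Y\sum R_{ik}A_{ik}|Y_{ik}|\le4\,\mathbb E\sup_Y\Big|\sum R_{ik}A_{ik}Y_{ik}\Big|=4\,\mathbb E\|R\odot A\|_{\rm op}.$$

Given $M$, let $Y$ be the sum of the outer products of its top $j$ pairs of singular vectors. Then $\|Y\|_*=j$ and $\sum|Y_{ik}|\le n\|Y\|_F=n\sqrt j$. Therefore

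$$j\,\mathrm{sv}_j(M)\le\langle M,Y\rangle_F\le\sum A_{ik}|Y_{ik}|\le qn\sqrt j+j\,\Xi.\qquad∎$$

### A.3. The Initial Matrices at Infinite Width

We use the following form of the master theorem of Golikov and Yang (2022). Take finitely many independent standard Gaussian vectors and $n\times n$ matrices. Suppose the matrix entries are independent and centered, with variance $1/n$ and $k$th absolute moments at most $C_kn^{-k/2}$ for all $k$. Call a function *admissible* if it is smooth and it and all its derivatives have polynomial growth.

Generate vectors $v^1,\dots,v^m$ by finitely many applications of the matrices, their transposes, and coordinatewise admissible functions. Then, for admissible $\psi$, the average $\frac1n\sum_i\psi(v_i^1,\dots,v_i^m)$ converges almost surely to $\mathbb E\psi(\mathsf v^1,\dots,\mathsf v^m)$. The law of $(\mathsf v^1,\dots,\mathsf v^m)$ is the same as for Gaussian matrices.

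Our matrices $W_l^0$ satisfy these assumptions. Their rescaled entries are uniformly sub-Gaussian, so $\|W_l^0\|_{\rm op}\le C$ with high probability.

**Lemma A.3.** There are a probability space $\Omega$, bounded operators $\mathsf W_l^0$ on $L^2(\Omega)$, and a notion of convergence $v\rightsquigarrow\mathsf v$ of random vectors in $\mathbb R^n$ to elements of $L^2(\Omega)$, with the following properties.

1. The columns of $W_1^0$ and the rows of $W_{L+1}^0$ converge. The joint empirical law of finitely many convergent vectors tends in probability to the law of their limits, in Wasserstein-2 distance.
2. Convergence is preserved by any coordinatewise function that has at most linear growth and is continuous almost everywhere under the limit law.
3. If $v\rightsquigarrow\mathsf v$, then $W_l^0v\rightsquigarrow\mathsf W_l^0\mathsf v$ and $(W_l^0)^\top v\rightsquigarrow(\mathsf W_l^0)^*\mathsf v$.
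4. Suppose that for every $e>0$ there is $v'\rightsquigarrow\mathsf v'$ with $\|\mathsf v-\mathsf v'\|_{L^2}\le e$ and $\|v-v'\|\le e$ with high probability. Then $v\rightsquigarrow\mathsf v$.

*Proof.* Let $\mathcal V$ be the countable family generated from the initial Gaussian vectors by the matrices, their transposes, rational linear combinations, sine and cosine. The master theorem gives consistent limit laws for its finite subfamilies, with convergence of second moments. Realize them on $\Omega=\mathbb R^{\mathcal V}$.

The limit variables are dense in $L^2(\Omega)$, since they include all rational trigonometric polynomials in finitely many coordinates. Linear identities, the operator norm bound and the transpose identity all pass to the limit. So the matrices induce bounded operators with the stated adjoints.

Define $\rightsquigarrow$ by the condition in part 4, with $v'$ restricted to $\mathcal V$. Parts 1, 3 and 4 follow from the triangle inequality and the operator norm bound.

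For part 2, approximate the function in $L^2$ of the limit law by a rational trigonometric polynomial. The squared error is continuous almost everywhere and has at most quadratic growth, so its empirical mean converges by part 1. The polynomial is Lipschitz and preserves $\mathcal V$, so it preserves convergence. Now apply part 4. ∎

Inner products $\frac1n v^\top v'$ of convergent vectors converge by part 1. Scalars that converge in probability can be replaced by their limits by part 4. In particular, the first forward and backward passes converge, and $\|G_l^0\|\to\|\mathsf G_l^0\|_{L^2}$.

### A.4. Proof of Theorem 1

*Upper bounds.* Let $u^*$ bound all entries of the updates, and set $A_{ij}=\mathbf 1\{|\theta^0_{ij}|\le2^{p+1}u^*s\}$. By (9), $|\Delta W^t_{ij}|\le C\mu sA_{ij}$.

By (10) and Lemma A.2, with high probability $\|A\|_{\rm op}\le Cn\bar\rho$. Then also $\sum A_{ij}\le n\|A\|_{\rm op}\le Cn^2\bar\rho$. Since $\|z\|$ converges, all the upper bounds follow.

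*Lower bounds.* Write $G_{ij}^0=\langle y_i,y_j'\rangle$, where $y_i$ and $y'_j$ list the coordinates of $\delta_l^0$ and $z^0_{l-1}$ over the batch. Since $\mathsf G_l^0\ne0$, the supports of their limit laws contain two points with nonzero inner product.

Take small open balls around these points, and let $I$ and $J$ be the sets of indices falling in them. For some $c_0>0$, with high probability $|I|,|J|\ge c_0n$, and $|G^0_{ij}|,|U^0_{ij}|\ge c_0$ on $I\times J$.

Let $A'_{ij}=\mathbf 1\{|\theta_{ij}^0|\le2^{p-2}c_0s\}$, which has mean $q'\asymp\bar\rho$. The sets $I,J$ depend on $A'$, but the following inequality holds for all sets:

$$\sum_{I\times J}A'_{ij}\ge q'|I||J|-n\|A'-\mathbb EA'\|_{\rm op}.$$

By Lemma A.2, its right side is at least $C^{-1}n^2\bar\rho$ with high probability. Each weight counted on the left moves by at least $c_0s/2$, by Lemma A.1. This gives the lower bounds on the fraction moved and on $\|\Delta W^1\|$.

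Every product $-G^0_{ij}\Delta W^1_{ij}$ is nonnegative. Hence

$$C^{-1}\mu s\,n^2\bar\rho\le-\langle G^0,\Delta W^1\rangle_F\le n|B_0|\,\|\delta_l^0\|\,\|\Delta W^1z\|.$$

Since $\|\delta_l^0\|$ and $\|z\|$ converge, both $\|\Delta W^1z\|$ and $\|\Delta W^1\|_{\rm op}$ are at least $\Gamma/C$. ∎

### A.5. The Averaged Update

In this subsection and the next, a subscript $n$ distinguishes $\Gamma_n,\lambda_n,\rho_n$ from their limits. For a deterministic $u\in\mathbb R^t$, put

$$\Psi_n(u)=\frac{\mathbb EF(\theta^0_{11},su)}{s\bar\rho_n}.$$

Call $u$ *good* if no $\lambda u_r$ is a nonzero dyadic rational. If $\rho=\infty$, call every $u$ good.

**Lemma A.4.** Under the scaling assumptions of Theorem 2, $\Psi$ is bounded on bounded sets. At every good $u$, it is continuous and $\Psi_n(u)\to\Psi(u)$.

*Proof.* Rescale by a power of two so that $s=\lambda_n$ and $\sigma=2^p\lambda_n/\rho_n$.

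*Fixed $p$.* By (1), $\rho_n\to0$, so $\sigma\to\infty$. For large $n$,

$$\Psi_n(u)=\frac{2^{-p}}{\lambda_n^2\sqrt{2\pi}}\int F(\mathrm{fl}(w),\lambda_nu)\,e^{-w^2/2\sigma^2}dw.$$

By (9), the integrand is bounded and supported in a fixed interval, locally uniformly in $u$.

Suppose $\theta$ is a nonzero grid point and $v$ is zero or not dyadic. Then $\theta+v$ is neither zero nor a midpoint between grid points. So $\mathrm{fl}$ is constant and nonzero near $\theta+v$. By induction on the steps, for every $w\ne0$ the function $F(\mathrm{fl}(w),\cdot)$ is constant near $\lambda u$. Dominated convergence proves the claims.

*Growing $p$ and finite $\rho$.* Let $D_k$ be the event $2^{k+p-1}\le\sigma|\xi|<2^{k+p}$. On this interval the grid spacing is $2^k$. We have $\mathbb P(D_k)/\bar\rho_n\le C2^k$ and $\mathbb P(D_k)/\bar\rho_n\to m_k$. By (9), $F$ is bounded, and it vanishes on $D_k$ for all $k$ above a constant.

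Fix $k$. The interval has length tending to infinity, and the density of $\sigma|\xi|$ varies across it by a bounded factor. The weight travels only a bounded distance. So, given $D_k$, with probability tending to one its whole trajectory stays where the grid is $2^k\mathbb Z$. In that event, for large $n$,

$$F=\sum_r2^k\,\mathrm{rd}(2^{-k}\lambda u_r),$$

because no $2^{-k}\lambda u_r$ is a half-integer. Dominated convergence in $k$ gives (4). The same domination gives boundedness, and continuity at good points.

*Infinite $\rho$.* By (1), $p\to\infty$. Each rounding error is at most $2^{-p}(|\theta^0_{11}|+Cs)$. Therefore $|\Psi_n(u)-\sum_ru_r|\le C(\rho_n^{-1}+2^{-p})\to0$. ∎

### A.6. Proof of Theorem 2

We induct on $t$. Suppose that all forward and backward vectors before step $t$ converge, in the sense of Lemma A.3, to those of the $\Psi$-network. The embedding columns and readout rows at step $t$ then converge by part 2 of that lemma.

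It remains to prove, for each hidden layer, that $v\rightsquigarrow\mathsf v$ implies

$$\Delta W^tv\rightsquigarrow\Gamma\,\Psi(\mathsf U^0,\dots,\mathsf U^{t-1})\,\mathsf v,\tag{11}$$

and likewise for the transpose. Given this, Lemma A.3 carries convergence through the next forward and backward passes. Here we use that $\phi(h)$ and $\phi'(h)g$ are continuous with at most linear growth, and that the loss gradient is continuous.

The difficulty in (11) is that the updates depend on the initial weights, and hence on which weights can move. We handle this by comparison with finitely many constant updates.

*Constant updates.* For a deterministic good $u$, define the matrix

$$M(u)_{ij}=\frac{F(\theta^0_{ij},su)}{ns\bar\rho_n}.$$

Its entries are i.i.d. with mean $\Psi_n(u)/n$. Since $\Gamma>0$, (1) gives $\bar\rho_n\ge n^{-1/4}/C$. By (9), (10) and Lemmas A.2 and A.4,

$$\Big\|M(u)-\frac{\Psi(u)}n\mathbf 1\mathbf 1^\top\Big\|_{\rm op}\to0\quad\text{in probability}.\tag{12}$$

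The same conclusion holds simultaneously for all submatrices, since restricting a matrix cannot increase its operator norm.

*Bracketing.* The actual update history of entry $(i,j)$ is $u_{ij}=\mathcal U(y_i,y_j')$. Here $\mathcal U$ is bounded and continuous, $y_i$ lists the $i$th coordinates of the earlier backward vectors, and $y_j'$ lists the $j$th coordinates of the earlier inputs. Thus $\Delta W^t=\Gamma_nM$, where $M_{ij}=M(u_{ij})_{ij}$.

For an integer $m$, partition the space of these lists into finitely many cubes of side $1/m$ that cover the ball of radius $m$, together with one remaining cell. Shift the cubes so that their boundaries are null under both limit laws.

For each pair of cells, choose good vectors $u^-,u^+$ with $u^-\le\mathcal U\le u^+$ on the product of the cells. Choose their coordinates within $1/m$ of the corresponding infima and suprema. Let $u^\pm_{ij}$ be the vectors assigned to the pair of cells containing $(y_i,y'_j)$, and set

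$$M^\pm_{ij}=M(u_{ij}^\pm)_{ij},\qquad K^\pm_{ij}=\Psi(u_{ij}^\pm)/n.$$

Each $M^\pm$ consists of finitely many blocks, each a submatrix of some $M(u)$. So (12) gives $\|M^\pm-K^\pm\|_{\rm op}\to0$ in probability.

Monotonicity of $F$ gives $0\le M-M^-\le M^+-M^-$ entrywise. Consequently,

$$\|M-K^-\|_{\rm op}\le\|K^+-K^-\|_F+o_{\mathbb P}(1)=e_m+o_{\mathbb P}(1),$$

where $e_m=\|\Psi(u^+)-\Psi(u^-)\|_{L^2(\Omega\times\Omega)}$. The last equality holds because the fraction of indices in each cell converges.

*Refinement.* As $m\to\infty$, both $u^\pm$ converge pointwise to $(\mathsf U^0,\dots,\mathsf U^{t-1})$. By regularity, this vector is almost surely good. By Lemma A.4 and bounded convergence, both kernels $\Psi(u^\pm)$ converge in $L^2$ to $\Psi(\mathsf U^0,\dots,\mathsf U^{t-1})$. In particular, $e_m\to0$.

For fixed $m$, the vector $K^-v$ is a finite combination of cell indicators with convergent coefficients. Hence $K^-v\rightsquigarrow\Psi(u^-)\mathsf v$. Part 4 of Lemma A.3 now gives (11). The argument for the transpose is identical. ∎

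### A.7. Proof of Proposition 3

For part 1, the gain is continuous in $\sigma$. It tends to infinity as $\sigma\to0$ and to zero as $\sigma\to\infty$. So some $\sigma$ gives $\Gamma=1$, and (1) forces $\sigma\asymp n^{1/4}$. The phase is $1$ and the resolution tends to $0$, so Theorem 2 applies along all widths. The finitely many validation losses then converge, which proves the last assertion.

For part 2, let $\psi$ be the one-step function (3) at phase $1$. It is odd and nondecreasing, and the substitution $w\mapsto2w$ gives $\psi(2u)=4\psi(u)$. It is a sum, with positive coefficients, of the nondecreasing functions $u\mapsto\mathrm{fl}(\theta+u)-\theta$. So it has a jump at some positive $u$.

The sequence $\log_2s=-c\log_2n$ is unbounded and its increments tend to zero. Every $\lambda\in(1,2)$ is therefore a subsequential limit of the phases. The first step is regular for all but countably many $\lambda$. For these, (11) shows that the quantity in the statement tends along the subsequence to $-\Gamma\lambda^{-2}H_\varepsilon(\lambda)$, where

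$$H_\varepsilon(\lambda)=\mathbb E\Big[|\mathsf G_l^0|\;\psi\Big(\frac{\lambda\eta_0|\mathsf G_l^0|}{|\mathsf G_l^0|+\varepsilon}\Big)\Big].$$

Suppose the full sequence converges. Then $\lambda^{-2}H_\varepsilon(\lambda)$ is constant on a dense subset of $(1,2)$. The function $H_\varepsilon$ is monotone and satisfies $H_\varepsilon(2\lambda)=4H_\varepsilon(\lambda)$, so it is proportional to $\lambda^2$ on all of $(0,\infty)$.

If this held along a sequence $\varepsilon\downarrow0$, the limit $\mathbb E|\mathsf G_l^0|\cdot\psi((\lambda\eta_0)^-)$ would also be proportional to $\lambda^2$. Since $\mathbb E|\mathsf G_l^0|>0$, this contradicts the jump of $\psi$. ∎

### A.8. Proofs of Theorem 4 and Corollary 5

*Upper bound.* Note that $2^{p+2}s=4\rho\sigma$. If $|\theta|>4\rho\sigma$, every allowed proposal has $|v|<2^{-p-1}|\theta|$, so the weight never moves again. If $|\theta|\le4\rho\sigma$, then $|v|\le2s$ and the weight moves by at most $4s\le\rho\sigma$. A weight that starts in $[-4\rho\sigma,4\rho\sigma]$ therefore stays in $[-5\rho\sigma,5\rho\sigma]$ forever.

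With $A_{ik}=\mathbf 1\{|\theta^0_{ik}|\le4\rho\sigma\}$, it follows that

$$|\Delta W_{ik}^t|\le9\mu\rho\sigma A_{ik}\le\frac{12\rho}{\sqrt n}A_{ik}\qquad\text{for all }t.\tag{13}$$

The entries of $A$ are independent, with mean $q\le\mathbb P(|\xi|\le16\rho/3)\le5\rho$. Part 2 of Lemma A.2 gives (6) and (7), with $E_n=12\rho\,\Xi/\sqrt n$.

*Lower bound.* Take a $j\times j$ Hadamard matrix and replace each entry by a constant square block of side $\lfloor n/j\rfloor$. Pad with zeros to obtain an $n\times n$ matrix $S$. It has $j$ singular values equal to

$$\lfloor n/j\rfloor\sqrt j\ge\frac n{2\sqrt j}.\tag{14}$$

Propose $sS$ at each of $2^p$ steps.

Consider a weight that receives $+s$. By Lemma A.1 it never decreases, and it gains at least $s/2$ per step while $|\theta|\le2^{p-2}s$. If it starts with $|\theta^0|\le2^{p-3}s=\rho\sigma/8$, it therefore gains at least $\rho\sigma/8$ in total. This starting condition has probability at least $\rho/C$, so the mean displacement $D$ is at least $\rho^2\sigma/C$.

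By symmetry, $\mathbb E\Delta W=\mu DS$. The entries of $\Delta W$ are independent and satisfy (13). Part 1 of Lemma A.2 shows that $E_n'=\|\Delta W-\mathbb E\Delta W\|_{\rm op}$ satisfies (6). Weyl's inequality and (14) complete the proof. ∎

*Corollary 5.* In part 1, (1) gives $\rho\to0$ and, for large $n$, $\rho^2\sqrt n\le\frac54 2^p\Gamma_0$. With high probability $E_n\le\tau/2$. Then $\mathrm{sv}_j(\Delta W^t)>\tau$ requires $75\cdot2^p\Gamma_0/\sqrt j>\tau/2$, which is the stated bound.

In part 2, $\rho^2\sqrt n=O(4^p/\sqrt n)\to0$. Apply (7) with $j=1$.

In part 3, $\rho\asymp n^{1/2-(a+c)}$. Thus $\rho\to0$, $n\rho/\log n\to\infty$ and $\Gamma\asymp\rho^2\sqrt n\asymp n^{3/2-2(a+c)}$. Theorem 1, applied to the first step, gives the lower bound. Theorem 4, applied with a constant multiple of $s$, gives the upper bound, because $\mathbb EE_n=O(\rho^{3/2})=o(\rho^2\sqrt n)$. ∎

### A.9. Proof of Theorem 6

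Measure weights and proposals in units of $\sigma$. Then $|v|\le\epsilon:=s/\sigma\le1$. Let $w'$ be the stochastic rounding of $w+v$. In the next two displays, expectations are conditional on the past.

Because $w$ is a grid point, $w'-w$ is zero or has the sign of $v$. The grid gap at $w+v$ is at most $|w+v|/2$. Hence

$$\mathbb E|w'-w|=|v|\le\epsilon,\qquad |w'-w|\le2(1+|w|).$$

For every integer $m\ge1$, the mean value theorem gives

$$\mathbb E(1+|w'|)^m\le(1+C_m\epsilon)(1+|w|)^m.$$

So $e^{-C_m\epsilon t}(1+|w^t|)^m$ is a nonnegative supermartingale. Since $T\epsilon\le1$, the maximal inequality and a union bound show that some weight exceeds $n^\kappa$ in absolute value with probability $O(n^{2-m\kappa})$. Choose $m>2/\kappa$, and stop the process if this happens.

Before stopping, each rounding error $e=w'-w-v$ is conditionally centered. It satisfies $|e|\le2n^\kappa$ and has conditional variance at most $4n^\kappa\epsilon$. Reveal the errors one entry at a time. Their accumulated matrix $Y$ is a martingale with increments of norm at most $B=2n^\kappa$. Its row and column predictable quadratic variations are diagonal, with norm at most $\nu=4n^{1+\kappa}\Lambda$.

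For such a martingale, the rectangular matrix Freedman inequality (Tropp, 2011) states that

$$\mathbb P\big(\sup\|Y\|_{\rm op}\ge x\big)\le2n\exp\Big(-\frac{x^2/2}{\nu+Bx/3}\Big).$$

Take $x=C(\sqrt{\nu\log n}+B\log n)$ and multiply by $\mu\sigma\le\frac43n^{-1/2}$. This gives (8) with $2\kappa$ in place of $\kappa$, and $\kappa$ was arbitrary.

For consequence 1, $\Lambda=O(n^{-1/2})$, so $\Delta W^t=\frac1n\sum_{r<t}U^r+o_{\mathbb P}(1)$ in operator norm. With $\Psi$ given by (5), the matrix $\frac1n\sum_{r<t}U^r$ lies entrywise between the block matrices $K^\pm$ of Section A.6. The rest of that induction applies unchanged. No regularity is needed, since this $\Psi$ is continuous.

For consequence 2, take $T=\lfloor n^{\beta/2}\rfloor$ and let $j$ be the largest power of two not exceeding $T^2$. Propose $sS$ at every step, with $S$ as in (14). Now $\Lambda=O(n^{(\beta-1)/2})$, so (8) with small $\kappa$ gives $\Delta W^T=TS/n+o_{\mathbb P}(1)$ in operator norm. By (14), its $j$th singular value is at least $\frac12-o_{\mathbb P}(1)$, and $j\asymp n^\beta$. ∎
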